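\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\GIG}{\mathrm{GIG}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The optimal inverse Gaussian mixture for Gibbs sampling\\ from the generalized inverse Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalized inverse Gaussian distribution $\GIG(p,a,b)$ can be written as a mixture of inverse Gaussians in infinitely many ways, and each of them defines a two-block Gibbs sampler. This article finds the fastest one. For all $a,b>0$ and $p\neq-1/2$, the representation of Pe\~na and Jauch is the unique minimizer of the $L^2$ convergence rate. It also maximizes the effective sample sizes of $X$, $1/X$, and $\log X$. More generally, we find the optimal representation among all mixtures of GIGs whose orders lie in a given closed half-line that excludes $p$. In their normal model, Pe\~na and Jauch observed an effective sample size for the variance of about one third of the nominal one. We show that no two-block sampler with inverse Gaussian conditionals exceeds one third in the large-sample limit, provided the posterior mean of the variance stays bounded. Two constructions show the limits of these results. No inverse Gaussian mixture is best for all functions at once, and for $p=0$ a mixture of the orders $-1/2$ and $1/2$ converges strictly faster than any mixture that uses only one of them.
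\end{abstract}

\section{Introduction}

A positive random variable has the generalized inverse Gaussian distribution $\GIG(p,a,b)$, with order $p\in\mathbb{R}$ and parameters $a,b>0$, if its probability density function (PDF) is
$$
f_{\GIG}(x\,;\,p,a,b)=\frac{x^{p-1}e^{-(ax+b/x)/2}}{Z_p(a,b)},\qquad Z_p(a,b)=2\,(b/a)^{p/2}K_p(\sqrt{ab}),
$$
for $x>0$. Here $K_p$ is the modified Bessel function of the second kind. The members of order $-1/2$ are the inverse Gaussian distributions, and the reciprocal of a $\GIG(p,a,b)$ variable is $\GIG(-p,b,a)$. The standard reference is \citet{jorgensen}.

Full conditional distributions of variance parameters frequently belong to this family. They can be simulated by rejection \citep{devroye,hormann,zhang}, and the convergence of Gibbs samplers with exact GIG updates has been studied recently by \citet{awad}. \citet{pj} took another route. They represented the GIG as a mixture of inverse Gaussians and obtained a geometrically ergodic Gibbs sampler that needs only gamma and inverse Gaussian draws. The price is autocorrelation: in their experiment with a normal model, the effective sample size (ESS) per iteration for the variance fell from $0.981$ to $0.339$.

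Their mixture runs over a single curve in the two-dimensional inverse Gaussian family. There is an infinite-dimensional convex set of other mixing distributions that produce the same GIG, so one might hope to recover some of the loss with a better choice.

This article shows that the convergence rate cannot be improved in this way. For all $a,b>0$ and $p\ne-1/2$, every other inverse Gaussian mixture gives a two-block Gibbs sampler with a strictly worse $L^2$ rate. None gives a larger ESS for the sufficient statistics $X$, $1/X$, and $\log X$. We prove this for components of any fixed order $r\neq p$, and against a larger class of competitors defined by a log-concavity condition. We also give an explicit upper bound on the ESS inside an encompassing two-block Gibbs sampler, which accounts for the value $0.339$.

The comparison of augmentation schemes goes back to \citet{lwk}, who related convergence rates to maximal correlations. \citet{vandyk} choose among schemes indexed by a working parameter. \citet{liuwu} and \citet{hobert} prove that Haar measure is optimal among parameter expansions based on a given group, and \citet{choi} compare two schemes when one is a sandwich version of the other. The theorems of the last two articles order the asymptotic variances of all functions simultaneously. They cannot give our result, because we show that no inverse Gaussian mixture is optimal in that sense. We are not aware of an earlier lower bound that covers all inverse Gaussian mixture representations of the GIG.

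Section~\ref{sec:opt} states the optimality results, Section~\ref{sec:ess} treats encompassing samplers, and Section~\ref{sec:lim} contains two counterexamples. All proofs are in the Appendix.

\subsection{Notation}

We write $\Gam(\alpha,\beta)$ for the gamma distribution with shape $\alpha$ and rate $\beta$, and $\nu(f)$ for $\int f\dd\nu$. The target is $\pi=\GIG(p,a,b)$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\pi)$.

An \emph{augmentation} is a pair $(X,W)$ in which $X\sim\pi$ and $W$ takes values in a standard Borel space. Its \emph{components} are the conditional distributions $\nu_W$ of $X$ given $W$. Two augmentations are \emph{equivalent} if their random measures $\nu_W$ have the same law, that is, if they come from the same mixture representation of $\pi$.

The Gibbs sampler draws $W\mid X$ and then $X\mid W$. The Markov operator $Q$ of its $X$-chain satisfies
$$
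\ip{f}{Qg}=\E[\nu_W(f)\,\nu_W(g)],
$$
so it is a positive semidefinite contraction. Its \emph{rate} $\rho(Q)$ is its norm on the functions with mean zero. Smaller rates are better. For a nonconstant $f\in L^2(\pi)$ with $\bar f=f-\pi(f)$, the asymptotic variance and the ESS per iteration are
$$
V(f,Q)=\|\bar f\|^2+2\sum_{k\ge1}\ip{\bar f}{Q^k\bar f}\in(0,\infty],\qquad \ESS(f,Q)=\frac{\|\bar f\|^2}{V(f,Q)}.
$$

\section{Optimal data augmentation}\label{sec:opt}

In this section, we define a class of augmentations for each order $r\ne p$ and identify its best member. Let $s=|r-p|$. The \emph{gamma augmentation of order $r$} is given by
\begin{align*}
Y\mid X&\sim\Gam(s,X), & X\mid Y&\sim\GIG(r,a+2Y,b), &&\text{if } p<r,\\
Y\mid X&\sim\Gam(s,1/X), & X\mid Y&\sim\GIG(r,a,b+2Y), &&\text{if } p>r.
\end{align*}
We denote its Markov operator by $P_r$. The sampler of \citet{pj} is $P_{-1/2}$. For other half-integers $r$, the operator $P_r$ can be implemented with their recursive exact generator.

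There are many other ways of mixing GIGs of order $r$. Any measure $\kappa$ on $[0,\infty)^2$ such that
$$
x^{p-r}\propto\int e^{-ux-v/x}\,\kappa(\mathrm{d}u,\mathrm{d}v)
$$
represents $\pi$ as a mixture of the distributions $\GIG(r,a+2u,b+2v)$. The gamma augmentation puts $\kappa$ on one axis. One can instead use the weight $u^{r-p-1}\dd u$ on any hyperbola $uv=c>0$, or average over $c$. Section~\ref{sec:lim} uses yet another choice. The following class contains all of these.

We say that an augmentation belongs to $\cA_r$ if, almost surely, $\nu_W$ has a PDF of the form
$$
w(x)\,f_{\GIG}(x\,;\,r,a,b)\quad\text{if } p<r,\qquad\qquad w(1/x)\,f_{\GIG}(x\,;\,r,a,b)\quad\text{if } p>r,
$$
where $w:(0,\infty)\to[0,\infty)$ is log-concave and may depend on $W$. Since $w$ may vanish outside an interval, truncated components are allowed. For mixtures of GIGs, it is enough to check the orders.

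\begin{proposition}\label{prop:class}
Suppose that $X\mid W\sim\GIG(R,A,B)$, where $R\in\mathbb{R}$ and $A,B>0$ are functions of $W$. If $p<r\le R$ almost surely, or if $R\le r<p$ almost surely, then the augmentation belongs to $\cA_r$. In particular, if $p\neq-1/2$, every representation of $\pi$ as a mixture of inverse Gaussians belongs to $\cA_{-1/2}$.
\end{proposition}

The next proposition is our main result.

\begin{proposition}\label{prop:rate}
Let $a,b>0$ and $r\neq p$. If $Q$ is the Markov operator of an augmentation in $\cA_r$, then
$$
\rho(Q)\ge\rho(P_r).
$$
Equality holds if and only if the augmentation is equivalent to the gamma augmentation of order $r$.
\end{proposition}

The idea is easiest to see when $p<r=-1/2$. For $\delta>0$, let
$$
g_\delta(x)=\left(1+\delta/\sqrt b\right)\exp\left\{-(2\delta\sqrt b+\delta^2)/(2x)\right\}.
$$
Under the component $\GIG(-1/2,a+2y,b)$, the mean of $g_\delta$ is $e^{-\delta\sqrt{a+2y}}$. Every component $\nu$ of the gamma augmentation therefore satisfies $\nu(g_\delta)\,\nu(g_{\delta'})=\nu(g_{\delta+\delta'})$. For the other components allowed in $\cA_{-1/2}$, log-concavity gives
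$$
\nu(g_\delta)\,\nu(g_{\delta'})\ge\nu(g_{\delta+\delta'}).
$$
The right side is linear in $\nu$, so its average is the same for every mixture representation of $\pi$. It follows that $\ip{g}{Qg}\ge\ip{g}{P_rg}$ for all positive combinations $g$ of the $g_\delta$. After adding constants and taking the closure, these combinations form a cone that $P_r$ maps into itself. That cone contains a leading eigenfunction of $P_r$.

The same cone controls the ESS. For general $r$, let $\cC$ be the closure in $L^2(\pi)$ of the set of finite sums
$$
c_0+\sum_j c_j\,e^{-\lambda_j/x}\quad\text{if } p<r,\qquad\qquad c_0+\sum_j c_j\,e^{-\lambda_jx}\quad\text{if } p>r,
$$
where $c_0\in\mathbb{R}$, and $c_j\ge0$ and $\lambda_j>0$ for $j\ge1$.

\begin{proposition}\label{prop:ess}
Under the assumptions of Proposition~\ref{prop:rate},
$$
\ESS(f,Q)\le\ESS(f,P_r)
$$
for every nonconstant $f$ such that $f$ or $-f$ belongs to $\cC$. This includes $f(x)=x$, $f(x)=1/x$, and $f(x)=\log x$.
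\end{proposition}

These results settle two design questions. First, \citet{pj} note that their sampler can be applied to $X$ or to $1/X$. The two choices are $P_{-1/2}$ and $P_{1/2}$. If $|p|>1/2$, Proposition~\ref{prop:rate} shows that it is strictly better to work with whichever of $X$ and $1/X$ has negative order.

Second, suppose that we are willing to draw from GIGs with half-integer orders in $[-m,m]$, where $0<m<|p|$ is a half-integer. Then the unique fastest scheme is the gamma augmentation at the endpoint closest to $p$. Any randomization of the order makes the rate worse.

\section{Effective sample size within an encompassing sampler}\label{sec:ess}

In applications, the GIG is one conditional distribution in a larger model. Suppose that the target is the law of $(X,\Theta)$, where
$$
X\mid\Theta\sim\GIG(p,a(\Theta),b(\Theta))
$$
and $p$ does not depend on $\Theta$. After introducing a latent variable $W$, we consider the sampler that alternates between $(\Theta,W)\mid X$ and $X\mid(\Theta,W)$. The ESS is defined as before, with the marginal law of $X$ in place of $\pi$.

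\begin{proposition}\label{prop:embed}
Let $p<r$ and $\E X^2<\infty$. Suppose that, conditionally on $\Theta$, the augmentation $(X,W)$ belongs to $\cA_r$ almost surely. Then the stationary lag-one autocorrelation of $X$ is at least as large as it is under the gamma augmentation of order $r$. If, in addition, $s=r-p>2$ and $J=\E[a(\Theta)X]-p<\infty$, then the ESS per iteration of $X$ is at most
$$
\frac{J+1}{J+2s-3}.
$$
\end{proposition}

\noindent\textbf{Example:} \textit{In the example of \citet{pj}, there are $n$ independent $\mathrm{Normal}(\mu,\sigma^2)$ observations. The mean has a normal prior, and the variance has an independent $\GIG(p_0,a_0,b_0)$ prior. Given $\mu$ and the data, $\sigma^2$ is GIG with $p=p_0-n/2$ and $a=a_0$. Their sampler has the form above, with $X=\sigma^2$ and $\Theta=\mu$. Let $\bar\sigma^2$ be the posterior mean of $\sigma^2$, and suppose that $n>2p_0+5$. For every inverse Gaussian mixture representation, even one that varies with $\mu$ and the data, the ESS per iteration of $\sigma^2$ is at most
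$$
\frac{n/2-p_0+a_0\bar\sigma^2+1}{3n/2-3p_0+a_0\bar\sigma^2-4}.
$$
This tends to $1/3$ if $n\to\infty$ with the prior fixed and $\bar\sigma^2$ bounded.}

\medskip

The experiment in \citet{pj} has $n=100$, $p_0=3/4$, $a_0=1$, and data simulated with unit variance. The bound is then $(50.25+\bar\sigma^2)/(143.75+\bar\sigma^2)$. It is about $0.354$ at $\bar\sigma^2=1$, and it is below $0.36$ whenever $\bar\sigma^2\le2$. The reported estimate was $0.339$.

Components of moderately large order do not remove this barrier. If all orders are at most $\theta|p|$ in absolute value, where $0<\theta<1$, we can take $r=-\theta|p|$. The bound then tends to $1/(3-2\theta)$ in the same limit. Exceeding one third by a fixed amount therefore requires components whose order grows linearly with $n$.

\section{Limits of the optimality results}\label{sec:lim}

Proposition~\ref{prop:ess} restricts the function $f$, and Proposition~\ref{prop:class} keeps the orders on one side of $p$. This section shows that neither restriction can be dropped.

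\begin{proposition}\label{prop:nouniform}
For all $a,b>0$ and $p\ne-1/2$, there are an augmentation with inverse Gaussian components, with Markov operator $Q$, and a bounded function $f$ such that
$$
\ESS(f,Q)>\ESS(f,P_{-1/2}).
$$
Consequently, no augmentation with inverse Gaussian components maximizes the ESS among such augmentations for all nonconstant $f\in L^2(\pi)$.
\end{proposition}

The construction moves a small amount of mixing weight to components that are concentrated near one point. It then adjusts the remaining weights so that the mixture is still exactly $\pi$.

For the second counterexample, we toss a fair coin at each iteration to choose between $P_{-1/2}$ and $P_{1/2}$. This is an augmentation in which $W$ includes the coin, and its components have orders $-1/2$ and $1/2$.

\begin{proposition}\label{prop:twosided}
If $p=0$, then for all $a,b>0$,
$$
\rho\left(\tfrac12P_{-1/2}+\tfrac12P_{1/2}\right)<\rho(P_{-1/2})=\rho(P_{1/2}).
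$$
\end{proposition}

By Proposition~\ref{prop:rate}, this sampler is faster than every scheme that uses only one of the two orders. Apart from the coin, it still needs one gamma draw and one inverse Gaussian draw per iteration.

\section{Conclusions}

Among two-block Gibbs samplers for the GIG with inverse Gaussian components, the one proposed by \citet{pj} is the unique fastest. The loss of efficiency in their normal model is shared by all two-block samplers with such components. Our results compare samplers per iteration. They do not cover algorithms with additional moves, such as sandwich steps or overrelaxation. Two questions remain open here: which representation is optimal when orders on both sides of $p$ are available, and whether the gamma augmentation minimizes the rate, and not just the lag-one autocorrelation, within an encompassing sampler.

\appendix

\section{Appendix}

Section~\ref{app:lemmas} proves four lemmas, and Section~\ref{app:proofs} proves the propositions.

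The map $x\mapsto1/x$ sends $\GIG(p,a,b)$ to $\GIG(-p,b,a)$, the class $\cA_r$ to $\cA_{-r}$, and the gamma augmentation of order $r$ to that of order $-r$. It also exchanges the two definitions of $\cC$. We may therefore assume that $p<r$, and we do so unless stated otherwise. We write
$$
P=P_r,\qquad \varphi(x)=f_{\GIG}(x\,;\,r,a,b),\qquad \pi_y=\GIG(r,a+2y,b),\qquad e_\lambda(x)=e^{-\lambda/x},
$$
for $y\ge0$ and $\lambda>0$. The PDF of $\pi_y$ is proportional to $e^{-xy}\varphi(x)$. For a constant $c>0$,
\begin{equation}\label{eq:mix}
f_{\GIG}(x\,;\,p,a,b)=\varphi(x)\int_0^\infty c\,y^{s-1}e^{-xy}\dd y.
\end{equation}
If $G\sim\Gam(s,1)$, then
\begin{equation}\label{eq:P}
Pf(x)=\E\left[\pi_{G/x}(f)\right].
\end{equation}
We use the asymptotic relation $K_\xi(z)\sim Cz^{-1/2}e^{-z}$ as $z\to\infty$, which holds for every real $\xi$ with a constant $C>0$. We also use the fact that all real powers of $x$ belong to $L^2(\pi)$.

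\subsection{Auxiliary results}\label{app:lemmas}

\begin{lemma}\label{lem:basic}
The operator $P$ is compact and $0<\rho(P)<1$. If $f\in L^2(\pi)$ is nondecreasing and nonconstant, then the function \eqref{eq:P} is finite and strictly increasing. If $f(0+)$ is also finite, then $Pf(0+)=f(0+)$.
\end{lemma}

\begin{proof}
For compactness we check the usual trace condition \citep[see][]{qin}. We have $P=M^*M$, where $Mf(y)=\pi_y(f)$ maps $L^2(\pi)$ to the $L^2$ space of the law of $Y$. The squared Hilbert--Schmidt norm of $M$ is
$$
\iint f_{X\mid Y}(x\mid y)\,f_{Y\mid X}(y\mid x)\dd x\dd y=\int_0^\infty\frac{y^{s-1}}{\Gamma(s)}\,\frac{Z_{r+s}(a+4y,b)}{Z_r(a+2y,b)}\dd y.
$$
The ratio of normalizing constants is continuous on $[0,\infty)$ and is $O(e^{-\varepsilon\sqrt y})$ for some $\varepsilon>0$. The integral is thus finite, and $P$ is compact.

Since $X$ and $Y$ are dependent, $\rho(P)>0$. If $\rho(P)=1$, compactness gives a nonconstant $f$ with $\E\,\Var[f(X)\mid Y]=0$. This is impossible because every $\pi_y$ has a positive PDF.

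Now let $f$ be nondecreasing and nonconstant. The mean $\pi_y(f)$ is finite for all $y\ge0$, because $\mathrm{d}\pi_y/\mathrm{d}\pi\propto x^se^{-xy}$ belongs to $L^2(\pi)$. For $y'>y$, the difference $\pi_{y'}(f)-\pi_y(f)$ is a positive multiple of the covariance of $f(x)$ and $e^{-(y'-y)x}$ under $\pi_y$, which is negative. Thus $\pi_y(f)$ is strictly decreasing in $y$ and bounded above. It follows that \eqref{eq:P} is well defined in $[-\infty,\infty)$ and nondecreasing in $x$. It is finite almost everywhere, hence everywhere, and so it is strictly increasing.

For the last claim, subtract a constant so that $f(0+)=0$. For every $\varepsilon>0$,
$$
0\le\pi_y(f)\le f(\varepsilon)+\frac{e^{-y\varepsilon}\,\pi_0(f)}{e^{-y\varepsilon/2}\,\pi_0((0,\varepsilon/2))}.
$$
Hence $\pi_y(f)\to0$ as $y\to\infty$. Dominated convergence in \eqref{eq:P} gives $Pf(0+)=0$.
\end{proof}

\begin{lemma}\label{lem:conv}
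For each $\lambda>0$, there is a finite measure $T_\lambda$ on $(0,\infty)$ such that
$$
\pi_y(e_\lambda)=\int e^{-yt}\,T_\lambda(\mathrm{d}t)\quad\text{for } y\ge0,\qquad\qquad e_\lambda\varphi=\varphi*T_\lambda\quad\text{almost everywhere}.
$$
Moreover, $T_\lambda((0,\varepsilon))>0$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $\alpha=\sqrt{b+2\lambda}$ and $\beta=\sqrt b$. Then
\begin{equation}\label{eq:ratio}
\pi_y(e_\lambda)=\frac{Z_r(a+2y,\alpha^2)}{Z_r(a+2y,\beta^2)}=\left(\frac\alpha\beta\right)^r\frac{K_r(\alpha\sqrt{a+2y})}{K_r(\beta\sqrt{a+2y})}.
\end{equation}
We use a classical formula; see \citet{kent} and equation (2.5) in the arXiv version of \citet{hamana}. For any real $r$ and $0<\beta<\alpha$, let $\tau\in(0,\infty]$ be the time at which a Bessel process of index $r$ started at $\alpha$ first hits $\beta$. Then
$$
\E\left[e^{-u\tau}\right]=\left(\frac\beta\alpha\right)^r\frac{K_r(\alpha\sqrt{2u})}{K_r(\beta\sqrt{2u})},\qquad u>0.
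$$
Taking $u=y+a/2$, we see that the first identity holds with
$$
T_\lambda(\mathrm{d}t)=(\alpha/\beta)^{2r}\,e^{-at/2}\,\mathbb{P}(\tau\in\mathrm{d}t),\qquad 0<t<\infty.
$$
The Laplace transform of $e_\lambda\varphi$ at $y$ is $\pi_y(e_\lambda)$ times that of $\varphi$. This gives the second identity.

If $T_\lambda((0,\varepsilon))=0$, then \eqref{eq:ratio} would be $O(e^{-\varepsilon y})$. However, it is asymptotic to a positive multiple of $e^{-(\alpha-\beta)\sqrt{a+2y}}$.
\end{proof}

\begin{lemma}\label{lem:cone}
The functions $e_\lambda$ span a dense subspace of $L^2(\pi)$. Every element of $\cC$ has a nondecreasing version, and $P\cC\subseteq\cC$. The functions $x$, $\log x$, and $-1/x$ belong to $\cC$.
\end{lemma}

\begin{proof}
If $f$ is orthogonal to all $e_\lambda$, the image of the finite signed measure $f\dd\pi$ under $x\mapsto1/x$ has Laplace transform zero. Hence $f=0$. The second claim holds because each $e_\lambda$ is increasing and the nondecreasing functions form a closed subset of $L^2(\pi)$.

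Since $\cC$ is a closed convex cone, it contains $\int e_\lambda\,\kappa(\mathrm{d}\lambda)$ for every finite measure $\kappa$ on $(0,\infty)$. By \eqref{eq:P} and Lemma~\ref{lem:conv},
$$
Pe_\lambda(x)=\int\E\left[e^{-tG/x}\right]T_\lambda(\mathrm{d}t),
$$
which has this form. As $P$ is linear, continuous, and fixes constants, $P\cC\subseteq\cC$.

Finally, for $\eta>0$,
$$
x^\eta=\lim_{N\to\infty}\int_0^N\frac{\lambda^{\eta-1}}{\Gamma(\eta)}\,e_\lambda(x)\dd\lambda,\qquad \log x=\lim_{\eta\downarrow0}\frac{x^\eta-1}{\eta},\qquad -\frac1x=\lim_{\lambda\downarrow0}\frac{e_\lambda(x)-1}{\lambda}.
$$
The three limits hold in $L^2(\pi)$, with dominating functions $x^\eta$, $(1+x)|\log x|$, and $1/x$.
\end{proof}

The next lemma is the main step. Its use of log-concavity is a total positivity argument in the style of \citet{karlin}.

\begin{lemma}\label{lem:key}
Let $Q$ be the Markov operator of an augmentation in $\cA_r$.
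\begin{enumerate}
\item[(i)] If $f\in L^2(\pi)$ is nondecreasing and $g\in\cC$, then $\ip{f}{Qg}\ge\ip{f}{Pg}$.
\item[(ii)] If equality holds for a bounded, strictly increasing $f$ and some $g=e_\lambda$, then the augmentation is equivalent to the gamma augmentation of order $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i):} By truncation, linearity, and continuity, it suffices to treat bounded $f$ and $g=e_\lambda$. Constant functions $g$ give equality. Write $T=T_\lambda$ and define
$$
h=\frac{(f\varphi)*T}{\varphi}.
$$
By Lemma~\ref{lem:conv}, $|h|\le\sup|f|$ almost everywhere. The function $h$ does not depend on the augmentation.

Let $\nu$ be a probability measure with PDF $w\varphi$, where $w$ is log-concave, and let $\tilde w(x)=\int w(x+t)\,T(\mathrm{d}t)$. By Lemma~\ref{lem:conv} and Fubini's theorem,
$$
\nu(g)=\int\tilde w(x)\,\varphi(x)\dd x,\qquad \nu(h)=\int f(x)\,\tilde w(x)\,\varphi(x)\dd x.
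$$
Let $\Delta(\nu)=\nu(f)\,\nu(g)-\nu(h)$. Since $w\varphi$ integrates to one,
\begin{align}
\Delta(\nu)&=\iint[f(x')-f(x)]\,w(x')\,\tilde w(x)\,\varphi(x)\,\varphi(x')\dd x\dd x'\notag\\
&=\int\iint_{x<x'}[f(x')-f(x)]\,D_t(x,x')\,\varphi(x)\,\varphi(x')\dd x\dd x'\;T(\mathrm{d}t),\label{eq:delta}
\end{align}
where
$$
D_t(x,x')=w(x')\,w(x+t)-w(x)\,w(x'+t).
$$
These integrals converge absolutely because $f$ is bounded and $\nu(g)\le1$.

For $x<x'$, the points $x'$ and $x+t$ lie in $[x,x'+t]$ and have the same sum as the endpoints. Log-concavity then gives $D_t(x,x')\ge0$, so $\Delta(\nu)\ge0$. For $\nu=\pi_y$, the function $w$ is exponential, so $D_t=0$ and $\Delta(\pi_y)=0$.

Averaging over the gamma augmentation gives $\ip{f}{Pg}=\pi(h)$. Averaging over the given augmentation then gives
\begin{equation}\label{eq:gap}
\ip{f}{Qg}-\ip{f}{Pg}=\E[\nu_W(f)\,\nu_W(g)]-\pi(h)=\E[\Delta(\nu_W)]\ge0.
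\end{equation}

\textbf{Part (ii):} By \eqref{eq:gap}, $\Delta(\nu_W)=0$ almost surely. Fix a component with log-concave $w$ and $\Delta=0$. Since $f$ is strictly increasing, \eqref{eq:delta} shows that $T$-almost every $t$ satisfies $D_t(x,x')=0$ for almost all $x<x'$. Let $(\ell,\ell')$ be the interior of the interval $\{w>0\}$. By Lemma~\ref{lem:conv}, we can choose such a $t$ with $0<t<\ell'-\ell$.

If $\ell>0$, then $D_t(x,x')>0$ whenever $\max(0,\ell-t)<x<\ell<x'<\ell'$. If $\ell'<\infty$, then $D_t(x,x')>0$ whenever $\ell<x<\ell'-t<x'<\ell'$. Both sets have positive measure, so $\ell=0$ and $\ell'=\infty$.

Thus $\log w$ is finite, concave, and continuous on $(0,\infty)$. The identity $D_t=0$ says that $\log w(x+t)-\log w(x)$ is constant in $x$. The right derivative of $\log w$ is then both periodic and nonincreasing, so it is constant.

We have shown that $\nu_W$ has PDF $e^{-xY'}\varphi(x)/L(Y')$ for a real random variable $Y'$, where $L(y)=\int e^{-xy}\varphi(x)\dd x$. Averaging and comparing with \eqref{eq:mix} gives
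$$
\E\left[\frac{e^{-xY'}}{L(Y')}\right]=\int_0^\infty c\,y^{s-1}e^{-xy}\dd y
$$
for almost all $x>0$. The left side is convex in $x$, so the equality holds for all $x>0$. By uniqueness of two-sided Laplace transforms, $Y'$ has PDF $c\,y^{s-1}L(y)$ on $(0,\infty)$. This is the law of $Y$ in the gamma augmentation.
\end{proof}

\subsection{Proofs of Propositions}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Let $0<b'<b$. The function $e^{b'/(2x)}$ is integrable under $\pi$, but it is not integrable under $\GIG(R,A,B)$ if $B<b'$. Hence $\mathbb{P}(B<b')=0$. Letting $b'\uparrow b$, we obtain $B\ge b$ almost surely. Up to an additive constant,
$$
\log\frac{f_{\GIG}(x\,;\,R,A,B)}{\varphi(x)}=(R-r)\log x-\frac{(A-a)x}{2}-\frac{B-b}{2x}.
$$
This is concave because $R\ge r$ and $B\ge b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We first find a leading eigenfunction in the invariant cone, following the idea of \citet{krein}. Let $\rho=\rho(P)$. By Lemma~\ref{lem:basic}, $\rho\in(0,1)$ is an eigenvalue of $P$. Let $\Pi$ be the orthogonal projection onto its eigenspace, which is orthogonal to the constants.

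By Lemma~\ref{lem:cone}, there is a $\lambda$ such that $\psi=\Pi e_\lambda\ne0$. On functions with mean zero, the spectrum of $P$ lies in $[0,\rho]$. Therefore
$$
\psi=\lim_{k\to\infty}\rho^{-k}P^k\big(e_\lambda-\pi(e_\lambda)\big)\in\cC.
$$
In particular, $\psi$ is nondecreasing and nonconstant. Since $\psi=P\psi/\rho$, Lemma~\ref{lem:basic} lets us take it to be strictly increasing. Lemma~\ref{lem:key}(i) now gives
\begin{equation}\label{eq:rayleigh}
\rho(Q)\,\|\psi\|^2\ge\ip{\psi}{Q\psi}\ge\ip{\psi}{P\psi}=\rho\,\|\psi\|^2,
\end{equation}
which proves the inequality.

Equivalent augmentations have the same Markov operator, so they have the same rate. Conversely, suppose that $\rho(Q)=\rho$. By \eqref{eq:rayleigh}, $\psi$ maximizes the Rayleigh quotient of $Q$ among functions with mean zero. Hence $Q\psi=\rho\psi=P\psi$, and self-adjointness gives
$$
0=\ip{\psi}{(Q-P)e_1}=\ip{\arctan\psi}{(Q-P)e_1}+\ip{\psi-\arctan\psi}{(Q-P)e_1}.
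$$
Both $\arctan\psi$ and $\psi-\arctan\psi$ are nondecreasing. By Lemma~\ref{lem:key}(i), both terms on the right are nonnegative, so both vanish. Since $\arctan\psi$ is bounded and strictly increasing, Lemma~\ref{lem:key}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ess}]
For $f$ with mean zero, let $\Sigma(f,Q)=\sum_{k\ge0}\ip{f}{Q^kf}$, so that $V(f,Q)=2\Sigma(f,Q)-\|f\|^2$. For the Markov operator $Q$ of any augmentation and any $g\in L^2(\pi)$,
\begin{equation}\label{eq:var}
\Sigma(f,Q)\ge2\ip{f}{g}-\ip{g}{(I-Q)g}.
\end{equation}
To see this, expand $\|(I-zQ)^{-1/2}f-(I-zQ)^{1/2}g\|^2\ge0$ for $0<z<1$, and let $z\uparrow1$.

The ESS is unchanged by centering $f$ or changing its sign, so we may assume that $f\in\cC$ has mean zero. By Lemmas~\ref{lem:basic} and~\ref{lem:cone}, the series $g=\sum_{k\ge0}P^kf$ converges to an element of $\cC$, and $(I-P)g=f$. By \eqref{eq:var} and Lemma~\ref{lem:key}(i),
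$$
\Sigma(f,Q)\ge2\ip{f}{g}-\ip{g}{(I-P)g}=\ip{f}{g}=\Sigma(f,P).
$$
The three particular functions are covered by Lemma~\ref{lem:cone}. Up to sign, they are permuted by $x\mapsto1/x$, so they are also covered when $p>r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
The lag-one autocorrelation is $\gamma=\Var[\E(X\mid\Theta,W)]/\Var(X)$. The gamma augmentation has $Y=G/X$, where $G\sim\Gam(s,1)$ is independent of $(X,\Theta)$. We apply Lemma~\ref{lem:key}(i) conditionally on $\Theta$, with $f(x)=g(x)=x$, and average over $\Theta$. This gives
$$
\gamma\ge\frac{\Var[\E(X\mid\Theta,Y)]}{\Var(X)},
$$
which is the first claim.

Suppose now that $s>2$ and $J<\infty$. By the Cauchy--Schwarz inequality, the last ratio is at least $\mathrm{Corr}(X,1/Y)^2$. We have $(s-1)/Y=XU$, where $U=(s-1)/G$ is independent of $X$, with mean $1$ and variance $1/(s-2)$. Therefore
\begin{equation}\label{eq:gamma}
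\gamma\ge\frac{\Var(X)}{\Var(X)+\E X^2/(s-2)}=\frac{s-2}{s-1+(\E X)^2/\Var(X)}.
\end{equation}

Next we bound $(\E X)^2/\Var(X)$. Let $S=p-a(\Theta)X/2+b(\Theta)/(2X)$. For any Laurent polynomial $k$, integration by parts gives
$$
\E[S\,k(X)\mid\Theta]=-\E[X\,k'(X)\mid\Theta].
$$
Taking $k(X)$ equal to $1$, $X$, and $S$ in turn, we find that $\E[S\mid\Theta]=0$, $\E[SX\mid\Theta]=-\E[X\mid\Theta]$, and
$$
\E[S^2\mid\Theta]=\E\left[\frac{a(\Theta)X}{2}+\frac{b(\Theta)}{2X}\,\Big|\,\Theta\right]=\E[a(\Theta)X\mid\Theta]-p.
$$
Thus $\Var(S)=J$ and $\mathrm{Cov}(X,S)=-\E X$, so $(\E X)^2\le J\,\Var(X)$. By \eqref{eq:gamma}, $\gamma\ge(s-2)/(s-1+J)$.

The reciprocal of the ESS per iteration is the integral of $(1+z)/(1-z)$ against the normalized spectral measure of $X-\E X$. This is a probability measure on $[0,1]$ with mean $\gamma$. By Jensen's inequality, the ESS per iteration is at most
\[
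\frac{1-\gamma}{1+\gamma}\le\frac{J+1}{J+2s-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nouniform}]
After taking reciprocals if $p>-1/2$, we have $p<r$ with $r\in\{-1/2,1/2\}$. We need an augmentation whose components are GIGs of order $r$.

\textbf{A test function.} For $j\in\{1,2,3,4\}$, let
$$
g_j(x)=\left(1+j/\sqrt b\right)^{1/2-r}\exp\left\{-(2j\sqrt b+j^2)/(2x)\right\}.
$$
Since $K_{\pm1/2}(z)\propto z^{-1/2}e^{-z}$, equation \eqref{eq:ratio} gives $\pi_y(g_j)=e^{-j\sqrt{a+2y}}$. Set $d=g_1(1)/g_2(1)$ and
$$
g=g_1-d\,g_2,\qquad h=g_2-2d\,g_3+d^2g_4.
$$
These functions are bounded and continuous, and $\pi_y(g)^2=\pi_y(h)$ for all $y$. In particular, $\ip{g}{Pg}=\pi(h)$.

The prefactor of $g_j$ is log-concave in $j$, so $g_1(1)\,g_3(1)\le e^{-1}g_2(1)^2$. Hence
\begin{equation}\label{eq:sign}
g(1)=0,\qquad h(1)\ge(1-2/e)\,g_2(1)>0.
\end{equation}
Let $H_n(x)=(1+x)^{-n}(1+1/x)^{-n}$. The function $H_1$ has its unique maximum at $1$ and vanishes at $0$ and $\infty$. The probability measures with PDFs proportional to $H_n\varphi$ therefore converge weakly to the point mass at $1$. By \eqref{eq:sign}, we can fix an integer $n\ge s$ such that
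\begin{equation}\label{eq:neg}
\int(g^2-h)\,H_n\,\varphi\dd x<0.
\end{equation}

\textbf{The mixture.} Let $k_m$ be the PDF of $\Gam(m,1)$. The function $H_n(x)=x^n(1+x)^{-2n}$ has the two representations
$$
H_n(x)=\iint e^{-ux-v/x}\,k_n(u)\,k_n(v)\dd u\dd v=\int_0^\infty e^{-xy}\,q(y)\dd y,\qquad q=\sum_{i=0}^n(-1)^i\binom ni k_{n+i}.
$$
The second follows by expanding $x^n=((1+x)-1)^n$. Since $n\ge s$, the ratio $q(y)/y^{s-1}$ is bounded. Choose $\varepsilon>0$ such that $\varepsilon q(y)\le c\,y^{s-1}$ for all $y>0$. By \eqref{eq:mix},
\begin{align*}
f_{\GIG}(x\,;\,p,a,b)={}&\int_0^\infty\varphi(x)\,e^{-xy}\left[c\,y^{s-1}-\varepsilon q(y)\right]\dd y\\
&+\varepsilon\iint\varphi(x)\,e^{-ux-v/x}\,k_n(u)\,k_n(v)\dd u\dd v.
\end{align*}
All weights are nonnegative. This represents $\pi$ as a mixture of the distributions $\pi_y$ and $\GIG(r,a+2u,b+2v)$. Let $Q$ be the corresponding Markov operator.

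\textbf{The comparison.} The quantity $\nu(g)^2-\nu(h)$ is zero for components of the first kind. It is at most $\nu(g^2-h)$ for those of the second kind. By \eqref{eq:neg},
$$
\ip{g}{(Q-P)g}=\E[\nu_W(g)^2-\nu_W(h)]\le\varepsilon\int(g^2-h)\,H_n\,\varphi\dd x<0.
$$
Write $E_Q=\ip{g}{(I-Q)g}$ and $E_P=\ip{g}{(I-P)g}$, so that $E_Q>E_P\ge0$. The function $f=(I-Q)g$ is bounded, nonzero, and has mean zero. For every $N$,
$$
\sum_{k=0}^{N-1}\ip{f}{Q^kf}=\ip{(I-Q)g}{(I-Q^N)g}\le E_Q.
$$
On the other hand, \eqref{eq:var} applied to $P$ gives $\Sigma(f,P)\ge2E_Q-E_P>E_Q$. Hence $V(f,Q)<V(f,P)$, which is the first claim.

For the second claim, suppose that an augmentation with GIG components of order $r$ and Markov operator $Q'$ were optimal for every nonconstant function. By the spectral theorem, the infimum of $\ESS(\cdot,Q')$ is $(1-\rho(Q'))/(1+\rho(Q'))$, and likewise for $P$. Thus $\rho(Q')\le\rho(P)$. Propositions~\ref{prop:class} and~\ref{prop:rate} then give $Q'=P$, which contradicts the first claim.
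\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twosided}]
The map $x\mapsto b/(ax)$ preserves $\GIG(0,a,b)$ and exchanges $P_{1/2}$ and $P_{-1/2}$. The two operators therefore have a common rate $\rho$, and $0<\rho<1$ by Lemma~\ref{lem:basic}. Their average $Q$ satisfies $\rho(Q)\le\rho$. Suppose that equality holds.

By Lemma~\ref{lem:basic} and this symmetry, $Q$ is compact and preserves the closed cone of nondecreasing functions. The projection argument in the proof of Proposition~\ref{prop:rate} gives a nondecreasing $\psi\ne0$ with mean zero and $Q\psi=\rho\psi$. The two numbers $\ip{\psi}{P_{\pm1/2}\psi}$ are at most $\rho\|\psi\|^2$, and their average equals $\rho\|\psi\|^2$. Hence
$$
P_{-1/2}\psi=P_{1/2}\psi=\rho\psi.
$$

Every component $\GIG(-1/2,a,b+2y)$ of $P_{-1/2}$ is stochastically larger than $\GIG(-1/2,a,b)$. The function $\psi$ is integrable under the latter distribution, because $x^{-1/2}\in L^2(\pi)$. Thus $\rho\psi=P_{-1/2}\psi$ is bounded below, and $\psi(0+)$ is finite.

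Lemma~\ref{lem:basic}, applied to $P_{1/2}$, now gives $\rho\,\psi(0+)=\psi(0+)$. Hence $\psi(0+)=0$ and $\psi\ge0$. This is impossible for a nonzero function with mean zero.
\end{proof}

\end{document}
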